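\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\dist}{\operatorname{d}}

\title{Simplifying the Guarantees of Greedy Graph Downsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph can be downsampled by ranking its nodes and greedily keeping a set of them that are pairwise more than $k$ hops apart. Bacciu, Conte, and Landolfi proved three theorems on the weight retained by this procedure: one lower bound for each of two rankings, and an approximation ratio for both. Their analysis follows the nodes through the recursive calls of a parallel algorithm.

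In this paper we obtain both lower bounds from a single exchange of summations, and the ratio from the inequality $t+1/t\ge2$. The proof uses no partition of the nodes, no induction, and no external result, and the lower bound extends to a whole family of rankings. The weight estimates use only one fact about the algorithm: every node has a selected node within $k$ hops that is ranked no later than itself. The same fact shortens the proof that the method agrees with ordinary pooling on grids.
\end{abstract}

\section{Introduction}

Keeping one pixel from every small block is the most basic way to shrink an image. \citet{bcl} carried this operation over to graphs, replacing the lattice of retained pixels with a maximal $k$-independent set ($k$-MIS) chosen greedily along a ranking of the nodes. When nodes have weights that measure their relevance, the ranking should make the retained weight large. Theorems~1--3 of that work, which together we take as its main result, guarantee this for two rankings computed from walk counts.

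Bounds of this kind are traditionally proved from the side of the selected nodes \citep{wei,sakai}. Each selected node pays for the neighbors it deletes, so the proof records which neighbors were still present when it was chosen. \citet{bcl} do so with two filtrations of node sets and a notion of restricted neighborhood. They run the argument once per ranking, and then import an inequality from \citet{kako} to obtain the ratio.

This record is unnecessary. We look instead from the side of an arbitrary node, and bound its score by a sum over \emph{all} the selected nodes, with walk counts as coefficients. The overcounting is harmless, because the same walk counts form the denominators of the scores and cancel exactly when we sum over the nodes. The underlying idea of charging a node to a better neighbor is classical, and what we offer is a shorter way to carry it out.

Our contributions are as follows.
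\begin{itemize}
\item We give a self-contained proof of the three theorems at full strength, as cases of one statement (Theorem~\ref{th:main}). The whole argument consists of the proof of Lemma~\ref{lem:greedy} and two displayed lines, \eqref{eq:one} and \eqref{eq:two}.
\item We reprove the equivalence with pooling on grids, for every ranking that respects the coordinatewise order (Proposition~\ref{prop:grid}).
\item We correct three small points in the original presentation, one of which concerns the pseudocode (Appendix~\ref{app:notes}).
\end{itemize}

\section{Notation and Definitions}

Let $G=(V,E)$ be an undirected graph on $n\ge1$ nodes, with adjacency matrix $\A\in\{0,1\}^{n\times n}$ and hop distance $\dist_G$, and fix an integer $k\ge0$. We write $N_k[v]=\{u\mid \dist_G(u,v)\le k\}$. A set is \emph{$k$-independent} if its distinct members are more than $k$ hops apart. Node weights form a vector $\x$ with positive entries. We put $\x(U)=\sum_{v\in U}\x_v$, and let $\alpha(G^k)$ be the largest weight of a $k$-independent set, so that $\alpha(G^k)\le\x(V)$.

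A \emph{ranking} is a bijection $\pi:V\to\{1,\dots,n\}$, where smaller values come earlier. For a score $w:V\to\mathbb{R}$, we let $\pi_w$ be any ranking by decreasing $w$, with ties broken arbitrarily. Finally, let
\[
\M=(\A+\I)^k,\qquad \Delta_k=\max_{v\in V}\,[\M\one]_v .
\]
The matrix $\M$ counts walks of $k$ steps that are allowed to pause. Hence it is symmetric and non-negative, and $\M_{uv}\ge1$ whenever $\dist_G(u,v)\le k$.

\section{Graph Coarsening with a Greedy $k$-MIS}\label{sec:alg}

\paragraph{Coarsening algorithm.}
The procedure $k\text{-MIS}(G,V,\pi)$ of \citet{bcl} runs the parallel greedy algorithm of \citet{bfs} on the $k$-th power of $G$. Starting from $U=V$, it repeats the following round until $U$ is empty:
\begin{enumerate}
\item select every $s\in U$ that is the earliest node of $N_k[s]\cap U$;
\item delete from $U$ the sets $N_k[s]$ of the nodes just selected.
\end{enumerate}
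The output is the set $S$ of all selected nodes, called \emph{centroids}. Distances are always measured in $G$ (see Appendix~\ref{app:notes}).

Each node $u$ then joins the cluster of the earliest centroid in $N_k[u]$, denoted $\rho(u)$. The reduced graph $H$ has node set $S$, and an edge $\rho(u)\rho(v)$ for every $uv\in E$ with $\rho(u)\ne\rho(v)$.

\paragraph{Node ordering.}
The following standard properties of greedy independent sets are all that we need to know about the rounds.

\begin{lemma}\label{lem:greedy}
For every ranking $\pi$ the procedure terminates, and its output $S$ satisfies:
\begin{enumerate}
\item[(i)] $S$ is $k$-independent;
\item[(ii)] for every $u\in V$ there is $s\in S\cap N_k[u]$ with $\pi(s)\le\pi(u)$.
\end{enumerate}
In particular, $S$ is a maximal $k$-independent set.
\end{lemma}

All proofs are given in Appendix~\ref{app:proofs}.

\section{Theoretical Analysis and Results}

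We first deal with the two structural guarantees and then turn to the main theorem, which does not depend on them.

\paragraph{Regular downsampling.}
The \emph{diagonal grid} with sides $d_1,\dots,d_m$ has node set $\prod_h\{0,\dots,d_h-1\}$, with $\bi$ and $\bj$ adjacent when $\lVert\bi-\bj\rVert_\infty=1$. Its hop distance is $\lVert\bi-\bj\rVert_\infty$. Call a ranking \emph{monotone} if $\pi(\bi)\le\pi(\bj)$ whenever $\bi\le\bj$ in every coordinate. The lexicographic ranking treated by \citet{bcl} is monotone. Only one set can satisfy (i) and (ii), so we can identify the output by checking these two properties for the expected answer.

\begin{proposition}\label{prop:grid}
Let $G$ be a diagonal grid, $\pi$ a monotone ranking, and $p=k+1$. Then
\[
S=V\cap p\mathbb{Z}^m,\qquad \rho(\bi)=p\lfloor\bi/p\rfloor,
\]
and $\bi\mapsto\bi/p$ is an isomorphism from $H$ to the diagonal grid with sides $\lceil d_1/p\rceil,\dots,\lceil d_m/p\rceil$.
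\end{proposition}

Thus the centroids are the positions visited with stride $p$, and the clusters are the pooling windows of side $p$.

\paragraph{Distances and connectivity.}
For completeness we also record the distortion bound. Its proof is that of \citet{bcl}, and we claim no simplification of it.

\begin{proposition}\label{prop:dist}
For every graph, every ranking, and all $u,v\in V$,
\[
\dist_H(\rho(u),\rho(v))\le\dist_G(u,v)\le(2k+1)\dist_H(\rho(u),\rho(v))+2k .
\]
Consequently, $\rho$ induces a bijection between the connected components of $G$ and those of $H$.
\end{proposition}

\paragraph{Bounds on the retained weight.}
The two scores of \citet{bcl} are $\x_v/[\M\one]_v$ and $\x_v/[\M\x]_v$. We allow any positive vector in the denominator.

\begin{theorem}\label{th:main}
Let $\x,\y\in\mathbb{R}^n$ have positive entries, and let
\[
w(v)=\frac{\x_v}{[\M\y]_v}.
\]
Then $S=k\textnormal{-MIS}(G,V,\pi_w)$ is a maximal $k$-independent set, and:
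\begin{enumerate}
\item[(a)] $\x(S)\ge\sum_{v\in V}\y_v\,w(v)$;
\item[(b)] if $\y=\one$ or $\y=\x$, then $\x(S)\ge\x(V)/\Delta_k\ge\alpha(G^k)/\Delta_k$.
\end{enumerate}
\end{theorem}

Part (a) with $\y=\one$ and with $\y=\x$ gives Theorems~1 and~2 of \citet{bcl}, and part (b) gives their Theorem~3.

The reason for (a) is easiest to see in matrix form. Let $\mathbf{w}$ be the vector of scores, and let $\mathbf{z}$ agree with $\mathbf{w}$ on $S$ and vanish elsewhere. Property (ii) gives $\M\mathbf{z}\ge\mathbf{w}$ in every entry, and so
\[
\x(S)=\y^\top\M\mathbf{z}\ge\y^\top\mathbf{w}.
\]

The freedom to choose $\y$ also yields a single ranking that serves every $k$. By the Perron--Frobenius theorem, if $G$ is connected then the largest eigenvalue $\lambda$ of $\A+\I$ has an eigenvector $\q$ with positive entries.

\begin{corollary}\label{cor:perron}
If $G$ is connected and its nodes are ranked by decreasing $\x_v/\q_v$, then for every $k\ge0$ we have $\x(S)\ge\x(V)/\lambda^k\ge\x(V)/\Delta_k$.
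\end{corollary}

On a star with $\ell$ leaves, for instance, $\lambda=1+\sqrt{\ell}$ while $\Delta_1=1+\ell$.

\section{Related Works}

\paragraph{Greedy weight bounds.}
For $k=1$ and unit weights, Theorem~\ref{th:main}(a) with $\y=\one$ gives the bound of \citet{caro} and \citet{wei}. The two weighted rules and their bounds are due to \citet{sakai}. As we recall, that work also discusses a generalization of its rules, and we claim no priority for the parameter $\y$. The usual proofs for these sequential algorithms delete one neighborhood at a time and compare the scores before and after the deletion.

The closest proof to ours, and the only earlier one we know for the walk-count rankings, is that of \citet{bcl}. We keep its two essential observations: walk counts dominate neighborhoods, and a centroid outranks the nodes it deletes. We dispense with the filtrations, the restricted neighborhoods, the claim that these partition $V$, and the separate derivation of each lower bound. For the second rule, \citet{kako}, \citet{bhr}, and \citet{bcl} use the Cauchy--Schwarz inequality. Our line \eqref{eq:two} keeps their double counting and replaces that inequality with the familiar tangent-line estimate.

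\paragraph{Random rankings.}
The Caro--Wei bound has a very short proof by a random permutation, due to Boppana \citep[see][]{as}. \citet{bhr} obtain both weighted bounds in expectation in this manner, using a rule of \citet{emek} for the second. These arguments show that a heavy independent set exists. They do not bound the output for the prescribed ranking $\pi_w$, which is what Theorem~\ref{th:main} requires.

\paragraph{Greedy sets and reductions.}
Properties (i) and (ii) say that $S$ is a kernel of the $k$-th power of $G$, oriented by the ranking. That an acyclic relation has exactly one kernel goes back to \citet{vnm}, and a recent statement for greedy independent sets is \citet[Lemma~11.1]{bbdfl}. Distortion bounds for graphs built on a maximal independent set also appear in \citet{skl}. For $k=1$, the existence of a set as heavy as in Corollary~\ref{cor:perron} already follows from the coloring bound of \citet{wilf}.

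\section{Conclusions}

The weight guarantees of greedy $k$-MIS downsampling come from the entrywise inequality $\M\mathbf{z}\ge\mathbf{w}$, which holds for any positive score. Each lower bound is the inner product of this inequality with the vector that defines the score. Since the proof uses the rounds only through Lemma~\ref{lem:greedy}, it applies unchanged to any sequential or distributed implementation with properties (i) and (ii).

\appendix
\bigskip
\begin{center}
\LARGE\bfseries Supplementary Material
\end{center}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Each round selects and deletes the earliest node of $U$, so the procedure terminates. Two distinct centroids within $k$ hops cannot be selected in the same round, since each would precede the other. Nor can they be selected in different rounds, since the first would delete the second. This proves (i). Every node $u$ is deleted in some round, in which $u\in N_k[s]\cap U$ for a selected $s$. As $s$ is the earliest node of that set, (ii) holds. By (ii), no node can be added to $S$.
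\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:greedy}, $S$ is a maximal $k$-independent set, and every node $u$ has some $s\in S$ with $\M_{su}\ge1$ and $w(s)\ge w(u)$. A sum of non-negative terms is at least any one of them, so
\begin{equation}\label{eq:one}
\x(S)=\sum_{s\in S}w(s)\,[\M\y]_s
=\sum_{u\in V}\y_u\sum_{s\in S}\M_{su}\,w(s)
\ge\sum_{u\in V}\y_u\,w(u).
\end{equation}
This is (a). For $\y=\one$, part (b) follows because $w(u)\ge\x_u/\Delta_k$. For $\y=\x$, we have $\sum_u\x_u/w(u)=\one^\top\M\x=\x^\top\M\one\le\Delta_k\,\x(V)$. Together with $2\le t+1/t$ for $t>0$ and with \eqref{eq:one}, this gives
\begin{equation}\label{eq:two}
2\,\x(V)\le\sum_{u\in V}\x_u\Big(\Delta_k\,w(u)+\frac{1}{\Delta_k\,w(u)}\Big)
\le\Delta_k\,\x(S)+\x(V),
\end{equation}
which is (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perron}]
For $\y=\q$ we have $w(v)=\x_v/(\lambda^k\q_v)$, so Theorem~\ref{th:main}(a) reads $\x(S)\ge\x(V)/\lambda^k$. At a node $v$ maximizing $\q_v$, we have $\lambda^k\q_v=[\M\q]_v\le\Delta_k\q_v$.
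\end{proof}

\subsection{Downsampling on grids}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
At most one set satisfies (i) and (ii). Indeed, given two different such sets $T$ and $T'$, let $v$ be the earliest node that lies in exactly one of them, say in $T$. By (ii), $T'$ contains an earlier node within $k$ hops of $v$. That node is also in $T$, by the choice of $v$, which contradicts (i).

Now let $L=V\cap p\mathbb{Z}^m$ and $r(\bi)=p\lfloor\bi/p\rfloor$. Distinct points of $L$ are at least $p$ hops apart. Moreover, $r(\bi)\in L\cap N_k[\bi]$ and $r(\bi)\le\bi$. So $L$ satisfies (i) and (ii), and $S=L$.

In each coordinate, $r(\bi)_h$ is the smallest multiple of $p$ that is at least $i_h-k$. Hence $r(\bi)\le\bj$ for all $\bj\in L\cap N_k[\bi]$, and $\rho=r$ by monotonicity. The clusters are therefore the boxes obtained by cutting axis $h$ into $\lceil d_h/p\rceil$ consecutive intervals, for every $h$. Two distinct boxes are joined by an edge exactly when their intervals are equal or consecutive on every axis. This is adjacency in the smaller diagonal grid.
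\end{proof}

\subsection{Connectivity}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
The map $\rho$ sends adjacent nodes to equal or adjacent nodes, which gives the first inequality. Each node is within $k$ hops of its centroid, so the ends of an edge of $H$ are within $2k+1$ hops in $G$. Going from $u$ to $\rho(u)$, along a shortest path of $H$, and from $\rho(v)$ to $v$ gives the second inequality. Thus $\dist_G(u,v)$ is finite exactly when $\dist_H(\rho(u),\rho(v))$ is. Since $\rho$ fixes every centroid by (i), it is onto, and the components correspond.
\end{proof}

\section{Notes on the Original Formulation}\label{app:notes}

\paragraph{Label propagation.}
The procedure in Section~\ref{sec:alg} is the one that \citet{bcl} describe in their text and analyze in their proofs. Their printed Algorithm~1 differs from it for $k\ge2$, because it relays labels only through nodes of $U$. Read literally, it can return a set that is not $k$-independent.

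To see this, take $k=2$ and the tree with edges $12,23,34,35$, and let $\x=(3,3,1,1,1)$. Then $\M\one=(5,9,11,6,6)$ and $\M\x=(13,19,17,8,8)$, so both scores rank node $1$ first and node $2$ second. The first round selects only node $1$ and leaves $U=\{4,5\}$. If labels cannot cross node $3$, the second round selects both $4$ and $5$, which are two hops apart. The intended procedure is obtained by giving deleted nodes the initial label $+\infty$ and propagating minima over all of $V$.

\paragraph{Restricted neighborhoods.}
The original proof states that the sets $N_k[s]\cap U$, each taken in the round that selects $s$, partition $V$. They can overlap. On a path with three nodes, with $k=1$ and unit weights, both ends are selected in the first round and share the middle node. The sets do cover $V$, and this is enough to repair that proof.

\paragraph{Sides of the reduced grid.}
The original statement has $\lfloor d_h/p\rfloor$ where Proposition~\ref{prop:grid} has $\lceil d_h/p\rceil$. The two agree when $p$ divides $d_h$. Otherwise the ceiling is the correct value, since an incomplete window at the border is still a cluster. For example, the three-node path with $k=1$ reduces to two nodes.

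\end{document}
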